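# FedSlope: Near-Critical Loss Levels Determine the Round Complexity of Nonconvex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence bounds for nonconvex Federated Learning (FL), including the main theorem for FedScar (Lu et al., 2026), scale with the whole initial gap $f(w^0)-f^*$. No bound of this form can decay faster than $1/\sqrt T$ in the number of rounds $T$. We show that the gap can be replaced by the measure of the loss values taken at points with small gradient. Our method, FedSlope, needs only smoothness and bounded variance, and contacts $S$ of the $N$ clients per round. It retains the optimal worst-case rate in $T$. For every semialgebraic or, more generally, definable loss with a bounded initial sublevel set, it reaches $\mathbb E\|\nabla f\|^2=o(T^{-2/3})$.

Suppose that the values taken where $\|\nabla f\|<\gamma$ have measure at most $a\gamma^\alpha$, with $\alpha\in[0,2)\setminus\{1\}$. For smoothness $L$, variance $\sigma^2$, $K$ local gradient calls and small $\varepsilon$, we prove that the minimax number of rounds is of order

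$$\frac NS+\frac{La}{\varepsilon^{2-\alpha}}\Big(1+\frac{\sigma^2}{SK\varepsilon^2}+\frac{N^{\max\{1,\alpha\}/2}}{S}\Big).$$

The lower bound holds for all randomized algorithms.

## 1. Introduction

FL trains one model on data held by many clients (McMahan et al., 2017). Its theory asks how many rounds are needed when gradients are noisy and clients disagree. For FedScar, Lu et al. (2026, Theorem 5.5) state the bound

$$\min_{t<T}\mathbb E\|\nabla f(w^t)\|^2\le\frac{4\Delta}{\eta KT}+\mathcal O\Big(\frac{\sigma^2}{K}\Big)+\mathcal O\big(\eta^2K^2(G^2+\sigma^2)\big),\qquad \eta\le\frac1{8LK}.\tag{1}$$

Here $\Delta=f(w^0)-f^*$, and $G$ bounds the gradient dissimilarity. The middle term does not vanish as $T$ grows.

Stronger guarantees are known. SCAFFOLD-M removes both this floor and $G$, and has leading term $\sqrt{L\Delta\sigma^2/(SKT)}$ (Cheng et al., 2024). That term is optimal among bounds expressed through $\Delta$ (Arjevani et al., 2023). Such bounds, however, charge every unit of descent as if the gradient were already as small as the target.

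Which part of the gap is actually expensive? A loss level is slow to cross only if it contains a point with a small gradient. Noise can force a level to be crossed repeatedly, but we show that the total cost of these repetitions is controlled by the gradient errors alone.

This leads to **FedSlope**, which schedules its client contacts according to the slopes it observes. Our contributions are the following.

- We replace $\Delta$ by an integral over loss levels, weighted by the smallest gradient on each level (Theorem 5.4). No Łojasiewicz inequality or bound on $G$ is needed.
- We deduce the rate $o(T^{-2/3})$ for definable losses with a bounded initial sublevel set (Corollary 5.5).
- We prove lower bounds that match up to a logarithm for general profiles, and up to constants for power laws with $\alpha\in[0,2)\setminus\{1\}$ (Theorem 5.6 and Corollary 5.7). The client-sampling factor changes from $\sqrt N$ to $N^{\alpha/2}$ at $\alpha=1$.

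## 2. Preliminaries and Motivation

### 2.1. Federated Optimization

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$, where $N\ge2$ and $f^*=\inf f>-\infty$. In each round the server chooses at most $S\le N$ clients. Each of them makes at most $K$ stochastic gradient calls, at adaptively chosen points. Messages are unrestricted. After $T$ rounds the server returns a point $\hat w$, and the goal is $\mathbb E\|\nabla f(\hat w)\|^2\le\varepsilon^2$.

The letters $c,C$ denote positive absolute constants, whose values may change between occurrences.

### 2.2. From the Initial Gap to Near-Critical Levels

Define the **slope of level $y$** and the **profile** of $f$ by

$$m(y)=\inf\{\|\nabla f(w)\|:f(w)=y\},\qquad \mu_f(\gamma)=\mathrm{Leb}\{y\le f(w^0):m(y)<\gamma\},$$

with $\inf\emptyset=\infty$. The set $\{m<\gamma\}$ is a continuous image of an open set. It is therefore $\sigma$-compact, and $m$ is Borel.

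We always have $\mu_f\le\Delta$, and the profile can be much smaller. Suppose, for example, that $f(w)$ is always within $a\|\nabla f(w)\|^\alpha$ of one of $k$ numbers. Then $\mu_f(\gamma)\le2ka\gamma^\alpha$ in every dimension, however many saddles and local minima $f$ has.

*Table 1. Rounds to reach accuracy $\varepsilon$, without constants and start-up costs. Here $\nu=\sigma^2/(SK\varepsilon^2)$.*

| Research work | Setting | Rounds |
|---|---|---|
| FedScar, bound (1) | bounded dissimilarity | no guarantee for $\varepsilon^2\ll\sigma^2/K$ |
| Minibatch SGD | $S=N$ | $L\Delta\varepsilon^{-2}(1+\nu)$ |
| SCAFFOLD-M | any $S$ | $L\Delta\varepsilon^{-2}(1+\nu+N^{2/3}/S)$ |
| PAGE | $\sigma=0$ | $L\Delta\varepsilon^{-2}(1+\sqrt N/S)$ |
| **FedSlope** | $\int dy/m(y)\le\ell$ | $L\ell\varepsilon^{-1}(1+\nu+\sqrt N/S)$, optimal |
| **FedSlope** | $\mu_f(\gamma)\le a\gamma^\alpha$, $\alpha\in[0,2)\setminus\{1\}$ | $La\varepsilon^{\alpha-2}(1+\nu+N^{\max\{1,\alpha\}/2}/S)$, optimal |

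## 3. Related Work

**Worst-Case Rates in FL.** SCAFFOLD (Karimireddy et al., 2020) and SCAFFOLD-M correct client drift with control variates. Patel et al. (2022), Jiang et al. (2025) and Tovmasyan et al. (2026) use Hessian similarity to save rounds through local steps. All these nonconvex bounds are expressed through $\Delta$, which is the factor we improve. Our estimator adapts the recursive and nested estimators of Fang et al. (2018), Zhou et al. (2018), Li et al. (2021, PAGE) and Arora et al. (2023).

**Landscape-Dependent Rates.** Integrating over loss levels goes back to Łojasiewicz and to Kurdyka (1998). The integral of $1/m$ appears in Bolte et al. (2010), and near-critical values were studied by Yomdin (1983). With exact gradients, Cartis et al. (2022) treat measure-dominated problems, and Josz (2023) obtains gradient norm $o(1/T)$ for definable functions. With noise, Fatkhullin et al. (2022) obtain the counterpart of our exponent $4-\alpha$ under a global Łojasiewicz inequality, which excludes non-optimal stationary points. Tadić (2015) gives asymptotic rates under a local one. Our bound is nonasymptotic, applies to every smooth objective that is bounded below, and covers noise and client sampling together.

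**Lower Bounds.** We use the chain method of Carmon et al. (2020) and the random erasures of Arjevani et al. (2023). Spreading each hidden direction over all clients is in the spirit of Peng et al. (2026), who proved the $\sqrt N$ lower bound under individual smoothness. Our chain must also have few near-critical values, which we arrange with cone-shaped saddles.

## 4. Methodology

FedSlope takes $\varepsilon$, $T$ and the constants $L,\sigma,H$ of Section 5 as input. One may always use $H=L$. It does not use $m$ or $\mu_f$.

### 4.1. Slope-Dependent Clock

We price a step at slope $\gamma$ at

$$\omega(\gamma)=1+\frac{\sigma^2}{SK\varepsilon^2}+\frac1S\min\Big\{N,\frac{\sqrt N H\gamma}{L\varepsilon}\Big\}\tag{2}$$

rounds. The function $\omega$ is nondecreasing, and $\omega(\gamma)/\gamma$ is nonincreasing. Put

$$q=S\omega(\varepsilon),\qquad J=\min\{j\ge0:q2^j\ge N\},\qquad B=\Big\lfloor\frac{T}{800\,\omega(\varepsilon)}\Big\rfloor.$$

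An integer clock starts at $c_0=0$. After step $t$, with gradient estimate $v^t$, it advances by

$$c_{t+1}=c_t+D_t,\qquad D_t=\Big\lceil\frac{2\omega(V_t)}{\omega(\varepsilon)}\Big\rceil,\qquad V_t=\max\{\|v^t\|,\varepsilon\}.$$

Step $0$ has **rank** $J$. The rank of step $t\ge1$ is the largest $j\le J$ such that $(c_{t-1},c_t]$ contains a multiple of $2^j$.

### 4.2. Nested Gradient Estimation

For $0\le j\le J$ let

$$\lambda_j=2^{-j/3}+2^{-(J-j)/3},\qquad b_j=q2^j\lambda_j.$$

Then $\sum_j\lambda_j\le10$, $b_j\ge S$ and $b_J\ge N$.

A *sample of rank $j$* draws $\min\{N,\lceil b_j\rceil\}$ distinct clients uniformly. Each evaluates $K\lceil b_j/N\rceil$ stochastic gradients at each required point, and the results are averaged.

An *estimate* takes five independent samples. It returns the one that is the center of the smallest ball containing three of them, as in Nemirovski and Yudin (1983).

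- If step $t$ has rank $J$, then $v^t$ is a rank-$J$ estimate of $\nabla f(w^t)$.
- If it has rank $j<J$, its *parent* $t'$ is the last earlier step of rank above $j$. Then $v^t$ is $v^{t'}$ plus a rank-$j$ estimate of $\nabla f(w^t)-\nabla f(w^{t'})$.

### 4.3. Optimization Loop

**Global Update.** While $c_t<B$, compute $v^t$, set $w^{t+1}=w^t-v^t/(2L)$, and advance the clock.

**Output.** Let $V_*$ be the least number with $\sum_{t:V_t\le V_*}D_t\ge B/2$. Return $\hat w=w^t$, with $t$ uniform on $\{t:V_t\le V_*\}$.

## 5. Theoretical Analysis

### 5.1. Convergence Analysis

**Assumption 5.1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 5.2 (Bounded Variance).** Each call uses fresh independent randomness. It returns an unbiased estimate of $\nabla f_i$ with variance at most $\sigma^2$.

**Assumption 5.3 (Similarity).** For some $H\in(0,L]$ and all $w,w'$,
$$\frac1N\sum_i\|\nabla(f_i-f)(w)-\nabla(f_i-f)(w')\|^2\le H^2\|w-w'\|^2.$$

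**Remark.** Assumption 5.3 imposes no restriction, since Assumption 5.1 implies it with $H=L$. The displayed inequality also follows from the Hessian dissimilarity bound of Lu et al.

**Theorem 5.4 (Convergence of FedSlope).** *Let Assumptions 5.1–5.3 hold. Write $m_\varepsilon=\max\{m,\varepsilon\}$ and*

$$I_f(\varepsilon)=L\int_{f^*}^{f(w^0)}\frac{\omega(m_\varepsilon(y))}{m_\varepsilon(y)^2}\,dy,\qquad \mathcal T_f(\varepsilon)=\frac NS+\omega(\varepsilon)+I_f(\varepsilon).$$

*If $T\ge C\,\mathcal T_f(\varepsilon)$, then FedSlope uses at most $T$ rounds and $\mathbb E\|\nabla f(\hat w)\|^2\le C\varepsilon^2$.*

**Remark.** For $A\ge1$ we have $\mathcal T_f(\varepsilon/A)\le A^4\mathcal T_f(\varepsilon)$. Accuracy $\varepsilon^2$ therefore also takes $O(\mathcal T_f(\varepsilon))$ rounds.

We always have $I_f(\varepsilon)\le L\Delta\,\omega(\varepsilon)/\varepsilon^2$. For $S=N$ and $T\ge C$, this crude bound already gives error

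$$O\Big(\frac{L\Delta}{T}+\sqrt{\frac{L\Delta\sigma^2}{NKT}}+\frac{\sigma^2}{NKT}\Big),$$

which is at most a constant times the right side of (1). The gain over the best known bounds comes from the levels where $m(y)\gg\varepsilon$.

**Corollary 5.5 (Definable Losses).** *Under the same assumptions, let $\ell_f=\int_{f^*}^{f(w^0)}dy/m(y)$. Then $I_f(\varepsilon)\le L\ell_f\,\omega(\varepsilon)/\varepsilon$.*

*Suppose also that $f$ is definable in an o-minimal structure and that $\{f\le f(w^0)\}$ is bounded. Then $\ell_f<\infty$, and FedSlope with $\varepsilon$ tuned to $T$ and $f$ attains $\mathbb E\|\nabla f(\hat w)\|^2=o(T^{-2/3})$.*

**Remark.** Empirical squared or cross-entropy losses of networks with sigmoid, tanh or softplus activations are definable. Weight decay makes their sublevel sets bounded. The corollary applies to them whenever Assumptions 5.1 and 5.2 hold. The constant $\ell_f$ depends on the instance and may be large.

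### 5.2. Optimality Analysis

Call $\mu:(0,\infty)\to(0,\infty)$ *admissible* if it is bounded and nondecreasing and $\mu(\gamma)/\gamma^2$ is nonincreasing. Consider all instances, in all dimensions, that satisfy Assumptions 5.1–5.3 and $\mu_f\le\mu$. Let $T_\mu^*(\varepsilon)$ be the least $T$ for which some randomized algorithm ensures $\mathbb E\|\nabla f(\hat w)\|^2\le\varepsilon^2$ on all of them.

**Theorem 5.6 (Minimax Complexity).** *Let $\mu$ be admissible with $L\mu(\varepsilon)\ge C\varepsilon^2$, and put $\tau(\gamma)=L\mu(\gamma)\omega(\gamma)/\gamma^2$. If $H=L$, then*

$$c\Big(\frac NS+\sup_{\gamma\ge\varepsilon}\tau(\gamma)\Big)\le T_\mu^*(\varepsilon)\le C\Big(\frac NS+\sum_{j\ge0}\tau(2^j\varepsilon)\Big).\tag{3}$$

*The two sides differ by a factor $O(\log(L\sup\mu/\varepsilon^2))$. If $H<L$, then (3) holds with the summand $1$ of (2) replaced by $H/L$ on the left side.*

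**Corollary 5.7 (Power Laws).** *Let $H=L$ and $\mu(\gamma)=\min\{\Delta_0,a\gamma^\alpha\}$, where $0\le\alpha<2$. Assume $a(\sqrt N\varepsilon)^\alpha\le\Delta_0$ and $La\varepsilon^{\alpha-2}\ge C$. If $\alpha\ne1$ or $S=N$, then*

$$T_\mu^*(\varepsilon)\asymp\frac NS+\frac{La}{\varepsilon^{2-\alpha}}\Big(1+\frac{\sigma^2}{SK\varepsilon^2}+\frac{N^{\max\{1,\alpha\}/2}}S\Big),$$

*with constants depending only on $\alpha$. For $\alpha=1$ and general $S$, the upper bound has an extra factor $\log N$ on the last term.*

**Remark.** The optimal squared gradient norm thus decays as $T^{-2/(4-\alpha)}$, and the familiar $1/\sqrt T$ is the case $\alpha=0$. The factor $N^{\alpha/2}$ arises because steep stretches are quick to descend but make stored client gradients stale.

The first bound of Corollary 5.5 is also sharp. Since $\ell_f=\int_0^\infty\mu_f(\gamma)\gamma^{-2}d\gamma$, the profile $\mu(\gamma)=\frac{\ell}{2\varepsilon}\min\{\gamma,\varepsilon\}^2$ forces $\ell_f\le\ell$. For $H=L$ and $L\ell\ge C\varepsilon$, (3) then gives the lower bound $c\,(N/S+L\ell\,\omega(\varepsilon)/\varepsilon)$.

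## 6. Conclusion

The round complexity of nonconvex FL is governed by the measure of near-critical loss values. Replacing the initial gap by this measure strengthens (1) and the best known rates without further assumptions.

The guarantee concerns FedSlope rather than the FedScar iterates, and it lets the server choose its clients. Logarithmic gaps remain for some profiles, including $\alpha=1$ and $\alpha=2$. When $H\ll L$, we do not determine how far local steps can reduce the first term of (2). We report no experiments.

## A. Convergence Analysis

### A.1. Auxiliary Lemmas

Let $e^t=v^t-\nabla f(w^t)$ and $\mathcal E=\sum_t\|e^t\|^2$. Sums over $t$ range over the executed steps.

**Lemma 1 (Level Crossing).** On every run, and for every $\gamma\ge\varepsilon$,

$$\sum_{t:\|v^t\|>\gamma}\omega(\|v^t\|)\le32\,I_f(\varepsilon)+10\,\frac{\omega(\gamma)}{\gamma^2}\,\mathcal E.$$

*Proof.* Put $\rho(y)=\omega(m_\gamma(y))/m_\gamma(y)^2$, where $m_\gamma=\max\{m,\gamma\}$, and set $\rho(y)=0$ if $m(y)=\infty$. Let $\Phi(y)=\int_{f^*}^y\rho$. Since $\omega(x)/x^2$ is nonincreasing,

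$$0\le\rho\le\bar\rho:=\omega(\gamma)/\gamma^2,\qquad L\,\Phi(f(w^0))\le I_f(\varepsilon).$$

Smoothness gives

$$f(w^{t+1})-f(w^t)\le-\frac{3\|v^t\|^2}{8L}+\frac{\|e^t\|\|v^t\|}{2L}\le\frac{\|e^t\|^2}{6L}.\tag{4}$$

Hence no step increases $\Phi\circ f$ by more than $\bar\rho\|e^t\|^2/(6L)$.

Call step $t$ *good* if $\|v^t\|>\gamma$ and $\|e^t\|\le\|v^t\|/2$. By (4), a good step lowers $f$ by at least $\|v^t\|^2/(8L)$. On the segment $[w^t,w^{t+1}]$ we have $\|\nabla f\|\le2\|v^t\|$.

Every level $y\in[f(w^{t+1}),f(w^t)]$ is attained on this segment. Thus $m_\gamma(y)\le2\|v^t\|$, and so $\rho(y)\ge\omega(\|v^t\|)/(4\|v^t\|^2)$. A good step therefore lowers $\Phi\circ f$ by at least $\omega(\|v^t\|)/(32L)$. Telescoping and using $\Phi\circ f\ge0$,

$$\sum_{t\text{ good}}\omega(\|v^t\|)\le32\,I_f(\varepsilon)+\tfrac{16}3\bar\rho\,\mathcal E.$$

Any other step with $\|v^t\|>\gamma$ satisfies $\omega(\|v^t\|)\le\bar\rho\|v^t\|^2\le4\bar\rho\|e^t\|^2$. Adding these terms proves the lemma. $\square$

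**Lemma 2 (Cost and Error of the Estimator).** If $B\ge2^J$, then FedSlope uses at most $T$ rounds, and $(\mathbb E\,\mathcal E^2)^{1/2}\le CB\varepsilon^2$.

*Proof.* **Step 1: Rounds.** Each step $t\ge1$ of rank $j$ has its own positive multiple of $2^j$ below $B$. So there are at most $1+B/2^j\le2B/2^j$ steps of rank $j$.

One sample at one point takes
$$\lceil b_j/N\rceil\,\big\lceil\min\{N,\lceil b_j\rceil\}/S\big\rceil\le4b_j/S$$
rounds. An estimate uses five samples at no more than two points. The total is at most

$$\sum_j\frac{2B}{2^j}\cdot\frac{40b_j}S\le800B\,\omega(\varepsilon)\le T.$$

**Step 2: Distance to the parent.** Let step $t$ have rank $j<J$ and parent $t'$. The interval $(c_{t'},c_t]$ contains no multiple of $2^{j+1}$. Together with the minimality of $J$, this gives
$$c_t-c_{t'}<2^{j+1}\le2^J<2N/q.$$

For $t'\le s<t$ we therefore have

$$\frac{2N}q>D_s\ge\frac2q\min\Big\{N,\frac{\sqrt NHV_s}{L\varepsilon}\Big\}.$$

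The minimum must be its second entry. Hence $H\|w^{s+1}-w^s\|\le D_s\,q\varepsilon/(4\sqrt N)$. Summing over $s$ gives $H\|w^t-w^{t'}\|\le2^jq\varepsilon/\sqrt N$.

**Step 3: Error of one estimate.** Given the past, a sample is unbiased. For $j<J$, use $q/N<2^{1-J}$ and $\sigma^2/K\le q\varepsilon^2$ to bound its variance by

$$\frac{H^2\|w^t-w^{t'}\|^2+2\sigma^2/K}{b_j}\le\frac{2\varepsilon^2(2^{j-J}+2^{-j})}{\lambda_j}\le2\varepsilon^2\lambda_j^2.$$

A sample of rank $J$ uses all clients. Its variance is at most $\sigma^2/(Kb_J)$, which obeys the same bound.

Suppose three of the five samples lie within $x$ of their expectation. Then the selected ball has radius at most $2x$ and contains one of these three. So the error $\delta$ of the estimate has norm at most $3x$. Chebyshev's inequality gives

$$\mathbb P(\|\delta\|>3x\mid\text{past})\le10\,(2\varepsilon^2\lambda_j^2/x^2)^3.$$

Integrating this tail yields $\mathbb E[\|\delta\|^4\mid\text{past}]\le C\varepsilon^4\lambda_j^4$.

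**Step 4: Summation.** The error $e^t$ is the sum of the estimate errors of step $t$ and its ancestors, and these steps have distinct ranks. Between a step of rank $j$ and any of its descendants, the clock crosses no multiple of $2^j$. So the error of that step enters at most $2^j$ of the vectors $e^t$.

Let $\delta_{j,k}$ be the error of the $k$-th estimate of rank $j$, or $0$ if there is no such estimate. Cauchy–Schwarz with weights $\lambda_j$ gives

$$\mathcal E\le10\sum_{j=0}^J\frac{2^j}{\lambda_j}\sum_{k\le2B/2^j}\|\delta_{j,k}\|^2.$$

By Minkowski's inequality and Step 3, $(\mathbb E\,\mathcal E^2)^{1/2}\le CB\varepsilon^2\sum_j\lambda_j\le CB\varepsilon^2$. $\square$

### A.2. Proof of Theorem 5.4

We have $2^J\le1+2N/q$. So $T\ge C\mathcal T_f(\varepsilon)$ ensures both $B\ge2^J$ and $B\ge384\,I_f(\varepsilon)/\omega(\varepsilon)$. The durations satisfy

$$D_t\le3\,\omega(V_t)/\omega(\varepsilon)\le3V_t/\varepsilon.\tag{5}$$

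Lemma 1 holds on every run, so we may apply it with the random value $\gamma=\varepsilon+120\,\mathcal E/(B\varepsilon)$. Using (5) and $\omega(\gamma)\le\omega(\varepsilon)\gamma/\varepsilon$,

$$\sum_{t:V_t>\gamma}D_t\le\frac{96\,I_f(\varepsilon)}{\omega(\varepsilon)}+\frac{30\,\mathcal E}{\varepsilon\gamma}\le\frac B2.$$

The stopping rule gives $\sum_tD_t\ge B$, and hence $V_*\le\gamma$. By (5), the output is drawn from at least $B\varepsilon/(6\gamma)$ steps. Therefore

$$\mathbb E\big[\|\nabla f(\hat w)\|^2\mid\text{run}\big]\le2\gamma^2+\frac{12\gamma\,\mathcal E}{B\varepsilon}\le3\gamma^2.$$

Lemma 2 gives $\mathbb E\gamma^2\le C\varepsilon^2$ and bounds the number of rounds. $\square$

### A.3. Proof of Corollary 5.5

The first claim follows from $\omega(m_\varepsilon)/m_\varepsilon\le\omega(\varepsilon)/\varepsilon$.

For the second we use Theorem 1 of Kurdyka (1998). It states that if $g>0$ is a definable $C^1$ function on a bounded open set, then there are $\eta>0$ and a positive increasing $C^1$ function $\Psi$ on $(0,\eta)$ such that $\Psi'(g)\|\nabla g\|\ge1$ wherever $g<\eta$.

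Take an open ball containing $\{f\le f(w^0)\}$, and fix $y_0\in[f^*,f(w^0)]$. Apply the theorem to $\pm(f-y_0)$ on the parts of the ball where these functions are positive. On either side of $y_0$, for $y\le f(w^0)$ close to $y_0$, we get $1/m(y)\le\Psi'(|y-y_0|)$. This bound is integrable near $y_0$. Compactness of the interval gives $\ell_f<\infty$.

Next, $\varepsilon/m_\varepsilon^2\le1/m$, and $\varepsilon/m_\varepsilon^2\to0$ almost everywhere as $\varepsilon\to0$. Dominated convergence gives $\int m_\varepsilon^{-2}\,dy=o(1/\varepsilon)$.

Since $\omega\le1+N/S+\sigma^2/(SK\varepsilon^2)$, it follows that $\mathcal T_f(\varepsilon)=o(\varepsilon^{-3})$. For every fixed $\eta'>0$, Theorem 5.4 thus applies with $\varepsilon=\eta'T^{-1/3}$ once $T$ is large. $\square$

## B. Detailed Proof of Theorem 5.6

### B.1. Step 1: A Cone-Shaped Saddle

Let $h(s)=s^2$ on $[0,1]$ and $h(s)=2s-1$ for $s\ge1$. For a unit vector $u\in\mathbb R^p$ define

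$$\zeta(x)=(4\langle u,x\rangle-3\|x\|)_+,\qquad W_u(x)=\tfrac12\|x\|^2-h(\zeta(x)).$$

Outside the cone $\mathcal C_u=\{x:\langle u,x\rangle>\frac34\|x\|\}$ we have $\nabla W_u(x)=x$. Also $W_u(0)=0$ and $W_u(2u)=-1$. Since $\zeta(x)\le\|x\|$, we have $W_u\ge-1$.

For $x\neq0$,

$$\nabla W_u(x)=\big(\|x\|+3h'(\zeta)\big)\frac{x}{\|x\|}-4h'(\zeta)\,u.$$

In particular, $0$ and $2u$ are stationary. The gradient is continuous, and it is locally Lipschitz off the origin. As $h'(\zeta)\le2\|x\|$ and $\zeta$ is $7$-Lipschitz, its derivative has norm at most $1+6+2\cdot49$ almost everywhere. So $\nabla W_u$ is $105$-Lipschitz.

**Lemma 3 (Slope of the Saddle).**

(a) If $\|x\|\le1$ and $t\ge0$, then $\|\nabla W_u(x)-tu\|\ge(\|x\|+t)/6$.

(b) For all $x$, $\|\nabla W_u(x)\|\ge\frac14\operatorname{dist}(x,\{0,2u\})$.

*Proof.* The case $x=0$ is clear. Otherwise write $r=\|x\|$ and $\chi=\langle u,x\rangle/r$. Then $\nabla W_u(x)-tu=A_1x/r-A_2u$, with $A_1=r+3h'(\zeta)$ and $A_2=4h'(\zeta)+t$.

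If $\chi<15/16$, the squared norm is at least $(A_1^2+A_2^2)/16\ge(r^2+t^2)/16$. This gives both claims.

If $\chi\ge15/16$ and $\zeta\le1$, then $h'(\zeta)=2\zeta\ge3r/2$. The norm is at least $A_2-A_1\ge r/2+t$, which again gives both claims.

If $\zeta>1$, then $r>1$ and only (b) is needed. Here $h'(\zeta)=2$, so

$$\|\nabla W_u(x)\|^2=(r-2)^2+16(r+6)(1-\chi)\ge(r-2)^2+4r(1-\chi)=\|x-2u\|^2.\qquad\square$$

### B.2. Step 2: A Chain with Few Near-Critical Values

Fix a $C^2$ function $\beta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. Let $M\in\{1,2,N\}$. For each $k\le n$, take orthonormal vectors $z_{k,1},\dots,z_{k,M}\in\mathbb R^p$, and put $u_k=M^{-1/2}\sum_lz_{k,l}$.

For $x=(x_1,\dots,x_n)\in(\mathbb R^p)^n$ define gates and links by

$$G_1=1,\qquad G_k(x)=\beta(\|x_{k-1}-2u_{k-1}\|),\qquad \phi_k(x;z)=G_k(x)\,\beta(\|x_k\|)\,\langle z,x_k\rangle.$$

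Split the clients into $M$ groups, of sizes $N_l\ge N/(2M)$. Client $i$ in group $l$ holds

$$F_i(x)=\sum_kW_{u_k}(x_k)-\frac{\theta N}{N_l\sqrt M}\sum_k\phi_k(x;z_{k,l}).$$

The average of these functions is $F(x)=\sum_kW_{u_k}(x_k)-\theta\sum_k\phi_k(x;u_k)$.

Each link involves two adjacent blocks and has bounded first and second derivatives. So there is an absolute $\kappa\ge105$ with the following properties, for any unit vectors $z_k$:

- $\|\nabla\phi_k(\cdot;z_k)\|\le\kappa$ for every $k$;
- $\sum_k\phi_k(\cdot;z_k)$ has a $\kappa$-Lipschitz gradient.

Thus $F_i$ is $\kappa(1+2\theta\sqrt M)$-smooth. The inequality of Assumption 5.3 holds with constant $2\kappa\theta\sqrt M$, and with constant $0$ if $M=1$.

**Lemma 4 (Geometry of the Chain).** Let $0<\theta\le\theta_0:=1/(150\kappa)$, and take $0$ as the initial point.

(a) If $x_n\notin\mathcal C_{u_n}$, then $\|\nabla F(x)\|\ge\theta/6$.

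(b) For all $\gamma>0$, $\mu_F(\gamma)\le144\kappa n\min\{1,\gamma^2\}$.

*Proof.* Let $r_k=\operatorname{dist}(x_k,\{0,2u_k\})$ and $t_k=\theta G_k(x)\beta(\|x_k\|)\in[0,\theta]$. Apply Lemma 3 to block $k$ in three cases.

1. If $\|x_k\|\le\frac14$, then $\nabla_kF=\nabla W_{u_k}(x_k)-t_ku_k$. Its norm is at least $(r_k+t_k)/6$.
2. If $\|x_k-2u_k\|\le\frac14$, then $t_k=0$ and $\nabla_kF=\nabla W_{u_k}(x_k)$. Its norm is at least $r_k/4$.
3. If $r_k>\frac14$, then $\|\nabla_kF\|\ge r_k/4-2\kappa\theta\ge(r_k+\theta)/6$.

For (a), note that the closed ball of radius $\frac12$ about $2u_k$ lies in $\mathcal C_{u_k}$. So block $n$ is not in case 2. The first block $k$ that is not in case 2 has $G_k=1$. Cases 1 and 3 then give $\|\nabla_kF\|\ge\theta/6$.

For (b), smoothness puts $W_{u_k}(x_k)$ within $\kappa r_k^2/2$ of $0$ or $-1$. Also $\theta|\phi_k(x;u_k)|\le t_kr_k$, because $t_k>0$ forces $r_k=\|x_k\|$. Hence

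$$\operatorname{dist}\big(F(x),\{0,-1,\dots,-n\}\big)\le\kappa\sum_k(r_k+t_k)^2\le36\kappa\|\nabla F(x)\|^2.$$

This gives $\mu_F(\gamma)\le72\kappa(n+1)\gamma^2$. Finally, $F(0)=0$ and $F\ge-2n$ give $\mu_F\le2n$. $\square$

### B.3. Step 3: Hiding the Links

Let $k(x)=1+\max\{k:x_k\in\mathcal C_{u_k}\}$, with $\max\emptyset=0$. The oracle returns $\nabla F_i(x)$, except that the gradient of link $k(x)$, if there is one, is multiplied by $\xi/\pi$. Here $\xi$ is a fresh Bernoulli$(\pi)$ variable. This oracle is unbiased, and it is exact when $\pi=1$. For $M=1$ its variance is at most $\kappa^2\theta^2(1-\pi)/\pi$.

Draw the $n$ frames $(z_{k,l})_{l\le M}$ independently and uniformly.

**Lemma 5 (Slow Progress).** Suppose one of the following holds:

(i) $M\ge2$, $\pi=1$ and $T\le nM/(4\min\{S,M\})$;

(ii) $M=1$ and $T\le n/(4\pi SK)$.

If $p$ is large enough, the output $\hat x$ of any $T$-round algorithm satisfies $\hat x_n\notin\mathcal C_{u_n}$ with probability at least $\frac12$.

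*Proof.* Serialize the calls of each round, one group after another. Say that $z_{k,l}$ is *revealed* when a client of group $l$ makes a call with $k(x)=k$ and $\xi=1$. Link $k$ is *open* once more than $M/2$ of its vectors are revealed, and *closed* before that. When it opens, we add its whole frame to the history.

Consider an idealized run in which each call is answered as if $x_j\notin\mathcal C_{u_j}$ for every closed link $j$. In this run $k(x)$ never exceeds the first closed link, so the open links form an initial segment. Links beyond $k(x)$ have zero gradient, and $\nabla W_{u_j}(x_j)=x_j$ for $j\ge k(x)$. Thus the history depends on a closed frame only through its revealed vectors.

Given the history, the remaining vectors of a closed frame are therefore uniform in the orthogonal complement of the revealed ones. So $u_j=u'+u''$, where $\|u'\|\le1/\sqrt2$ and $\|u''\|\le1$. The direction of $u''$ is uniform in a subspace of dimension at least $p-M$.

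The event $x_j\in\mathcal C_{u_j}$ requires $\langle u'',x_j\rangle>(\frac34-\frac1{\sqrt2})\|x_j\|$. By Chebyshev's inequality, its conditional probability is at most $600/(p-M)$. Take a union bound over the $n$ links, the at most $SKT$ calls, and the output. For large $p$, no such event occurs with probability at least $\frac34$. In that case the true and idealized runs agree.

It remains to show that, in the idealized run, link $n$ stays closed with probability at least $\frac34$.

In case (i), consider one group's turn within a round. The group can reveal its vector of the first closed link. If that opens the link, it can also reveal its vector of the next link. The next link stays closed, because $1\le M/2$. So $T$ rounds reveal at most $2T\min\{S,M\}\le nM/2$ vectors of closed links. This is too few to open all $n$ links.

In case (ii), each opening needs its own call with $\xi=1$. The expected number of such calls is at most $\pi SKT\le n/4$. Markov's inequality finishes the proof. $\square$

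### B.4. Step 4: Scaling to the Profile

Fix $\gamma\ge\varepsilon$. Put $\theta=\theta_0\varepsilon/\gamma$ and $\Gamma=12\varepsilon/\theta\ge\gamma$. Set $f_i(w)=\Gamma R\,F_i(w/R)$ and $w^0=0$, where

$$R=4\kappa\Gamma\Big(\frac1L+\frac{\theta\sqrt M}{H}\mathbf 1_{M\ge2}\Big),\qquad n=\Big\lfloor\frac{\mu(\Gamma)}{144\kappa\Gamma R}\Big\rfloor.$$

Suppose $n\ge1$. By Step 2, Assumptions 5.1 and 5.3 hold. Lemma 4(b) and admissibility give, for all $\gamma'>0$,

$$\mu_f(\gamma')=\Gamma R\,\mu_F(\gamma'/\Gamma)\le\mu(\Gamma)\min\{1,(\gamma'/\Gamma)^2\}\le\mu(\gamma').$$

When Lemma 5 applies, Lemma 4(a) gives $\|\nabla f(\hat w)\|\ge\Gamma\theta/6=2\varepsilon$ with probability at least $\frac12$. Some fixed choice of frames then has $\mathbb E\|\nabla f(\hat w)\|^2\ge2\varepsilon^2$. We now bound each term separately.

**Start-up term.** In dimension one, let $f_i(w)=Lw^2/2\pm2N\varepsilon w\,\mathbf 1_{i=i^*}$, with the sign and $i^*$ uniform. The profile is $\min\{\gamma',2\varepsilon\}^2/(2L)$. It is at most $\mu(\gamma')$, because $L\mu(\varepsilon)\ge2\varepsilon^2$.

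If $ST\le N/2$, client $i^*$ is missed with probability at least $\frac12$. On that event the output is independent of the sign, so the conditional error is at least $4\varepsilon^2$. Hence $T_\mu^*>N/(2S)$.

**Client sampling.** Take $M=N$ and $\pi=1$. Lemma 5(i) gives $T_\mu^*\ge nN/(4S)$, which is trivial if $n=0$. Combining this with the start-up term and $\mu(\Gamma)\ge\mu(\gamma)$,

$$T_\mu^*\ge c\,(n+1)\frac NS\ge c\,\frac{L\mu(\gamma)}{\gamma^2}\cdot\frac1S\min\Big\{N,\frac{\sqrt NH\gamma}{L\varepsilon}\Big\}.$$

**Sequential rounds.** Take $M=2$, $\pi=1$ and $\gamma=\varepsilon$. In the same way, $T_\mu^*\ge c(n+1)\ge cH\mu(\varepsilon)/\varepsilon^2$.

**Noise.** Take $M=1$, $\gamma=\varepsilon$ and $1/\pi=1+\sigma^2/(12\kappa\varepsilon)^2$. The scaled oracle has variance at most $\sigma^2$. The hypothesis $L\mu(\varepsilon)\ge C\varepsilon^2$ gives $n\ge\max\{1,cL\mu(\varepsilon)/\varepsilon^2\}$. By Lemma 5(ii),

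$$T_\mu^*\ge c\,\frac{L\mu(\varepsilon)}{\varepsilon^2}\cdot\frac{\sigma^2}{SK\varepsilon^2}.$$

Since $\mu(\gamma)/\gamma^2\le\mu(\varepsilon)/\varepsilon^2$, these four bounds prove the left side of (3).

### B.5. Step 5: The Upper Bound and Power Laws

The levels with $m_\varepsilon\in[2^j\varepsilon,2^{j+1}\varepsilon)$ have measure at most $\mu(2^{j+1}\varepsilon)\le4\mu(2^j\varepsilon)$. Hence $I_f(\varepsilon)\le4\sum_j\tau(2^j\varepsilon)$. Also $\omega(\varepsilon)\le\tau(\varepsilon)$. Theorem 5.4, with $\varepsilon$ rescaled by a constant, gives the right side of (3).

The terms with $4^j\varepsilon^2\ge L\sup\mu$ sum to at most $2(\omega(\varepsilon)+N/S)$. Only $O(\log(L\sup\mu/\varepsilon^2))$ other terms remain. This completes the proof of Theorem 5.6. $\square$

*Proof of Corollary 5.7.* Since $\alpha<2$, the parts of $\tau(2^j\varepsilon)$ that come from the first two terms of (2) decay geometrically in $j$. The remaining part, at $\gamma=2^j\varepsilon$, is at most

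$$\frac{La}S\min\Big\{N\gamma^{\alpha-2},\frac{\sqrt N\gamma^{\alpha-1}}\varepsilon\Big\}.$$

This expression equals the corresponding part of $\tau(\gamma)$ for every $\gamma\in[\varepsilon,\sqrt N\varepsilon]$.

For $\alpha<1$ it decays geometrically from $\gamma=\varepsilon$. For $\alpha>1$ it peaks at $\gamma=\sqrt N\varepsilon$, with value $La\varepsilon^{\alpha-2}N^{\alpha/2}/S$, and decays geometrically on both sides. In both cases the sum and the supremum in (3) have the same order.

For $\alpha=1$ the expression is constant over $O(\log N)$ scales and then decays geometrically. If $S=N$, the resulting term is absorbed by the first one, because $\sqrt N\log N/N\le C$. $\square$
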